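\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}

\title{Near-Linear Simplex Pivot Bounds via FPL\\ for Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many pivots the simplex method needs to solve a Markov Decision Process (MDP) exactly. For $S$ states, $SA$ actions and a fixed discount factor $\gamma$, the best known bound is $O(S^2A)$, due to Ye and Scherrer, while only $S$ pivots are known to be necessary. We close this gap up to a factor of order $\log A$. The shadow vertex rule with a truncated exponential auxiliary objective solves every discounted MDP, from every initial policy, in at most $4S\ln A/(1-\gamma)$ expected pivots. The proof treats the rule as Follow-the-Perturbed-Leader (FPL) and adapts a stability argument from online learning. No other i.i.d.\ perturbation does asymptotically better, and Dantzig's rule can need $\Omega(S^2A)$ pivots. For stochastic shortest paths, the same bound holds with $1/(1-\gamma)$ replaced by the expected termination time of an optimal policy alone.
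\end{abstract}

\section{Introduction}

A Markov Decision Process (MDP) can be written as a linear program whose vertices are policies. The simplex method then improves a policy by changing the action at one state at a time. Consider an MDP with $S$ states, $SA$ actions in total, and horizon $H=1/(1-\gamma)$. \citet{ye} proved that Dantzig's pivot rule is strongly polynomial when $\gamma$ is fixed, with $O(S^2AH\log(SH))$ pivots. \citet{scherrer} removed the factor $\log S$, and conjectured that the remaining factor $S^2A$ is the true behavior of this rule. To our knowledge, no better bound has been published for another rule, although the only general lower bound is the trivial one of $S$ pivots.\footnote{An improving path with at most $S$ pivots is easy to write down once the MDP has been solved by other means. The question concerns rules that find their way from reduced costs. Ours computes two reduced costs per action in each step.}

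Two lines of work are close to this question. The first concerns other exact algorithms for MDPs. Howard's policy iteration needs $O(SAH\log H)$ iterations, each of which may switch every state \citep{hmz,scherrer}. The recent randomized algorithm of \citet{gst} uses $\tilde O(S)$ rounds, each of which evaluates a fresh random policy and solves an MDP approximately. Like Ye's, these analyses work by eliminating suboptimal actions. The second line concerns the shadow vertex rule \citep{gs} on general linear programs. Random auxiliary objectives, including exponentially distributed ones, are a standard tool there \citep{bgr,dh,bh,bbhk}. The resulting bounds are superlinear in the dimension, and they involve a condition number or a perturbation of the constraints.

Our starting point is an idea from online learning. \citet{wd} analyzed Follow-the-Perturbed-Leader (FPL) in adversarial MDPs one state at a time, and thereby turned a polynomial dependence on $SA$ in the regret into a logarithmic one. The shadow vertex rule is FPL run in continuous time against a constant reward. We show that the same state-by-state argument bounds its number of pivots, provided that each state measures time by its own value. This gives a near-linear bound for worst-case inputs in two settings, discounted MDPs and stochastic shortest paths (see Table~\ref{tab}).

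\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
 & Dantzig's rule & FPL pivot rule (this paper)\\ \hline
Discounted & $O(S^2AH\log H)$ \citep{scherrer} & $4SH\ln A$\\ \hline
Shortest path & $O(S^2A\,T_{\max}\log T_{\max})$ \citep{fh} & $4ST_*\ln A$\\ \hline
\end{tabular}
\caption{Number of pivots needed to reach an exactly optimal policy. Our bounds hold in expectation. $T_{\max}$ bounds the expected termination time of all policies and may be infinite, whereas $T_*$ bounds that of one optimal policy. The bound with $T_{\max}$ uses a reduction to the discounted case.}
\label{tab}
\end{table}

\section{Preliminaries}

\textbf{Markov Decision Processes.}
There is a set $\cS$ of $S$ states. Each state $s$ has its own nonempty finite set of actions $\cA_s$, and $\cA$ is the disjoint union of these sets. We write $A=|\cA|/S$ for the average number of actions per state and assume $A>1$. Action $a$ earns a reward $r(a)\in\R$ and leads to $s'$ with probability $p(s'|a)$, where $\sum_{s'}p(s'|a)\le1$. With the remaining probability the process terminates. In a \emph{discounted} MDP all these sums equal the same $\gamma<1$, and we put $H=1/(1-\gamma)$.

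A policy $\pi$ picks one action $\pi(s)\in\cA_s$ at each state, and we identify it with the set of these actions. Let $P_\pi$ be its transition matrix. The policy is \emph{proper} if $G_\pi=\sum_{t\ge0}P_\pi^t$ is finite. Note that $G_\pi\ge0$ and $G_\pi(s,s)\ge1$. For a proper policy and any reward vector $c\in\R^{\cA}$, define the value of $s$ and the advantage of $a\in\cA_s$ by
\[
V^\pi(s,c)=\sum_{s'}G_\pi(s,s')\,c(\pi(s')),\qquad
\alpha^\pi(a,c)=c(a)+\sum_{s'}p(s'|a)V^\pi(s',c)-V^\pi(s,c).
\]
Both are linear in $c$, and the actions of $\pi$ have advantage zero. For proper $\pi$ and $\pi'$, the identity $G_{\pi'}(I-P_{\pi'})=I$ gives
\begin{equation}\label{eq:pd}
V^{\pi'}(s,c)-V^\pi(s,c)=\sum_{s'}G_{\pi'}(s,s')\,\alpha^\pi(\pi'(s'),c).
\end{equation}
We call a proper policy \emph{optimal for $c$} if no action has positive advantage. By \eqref{eq:pd}, it then has the largest value among proper policies at every state. All maxima and minima over policies below range over proper policies.

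\textbf{The simplex method.}
The linear program of the MDP is
\begin{equation}\label{eq:lp}
\max\ \sum_a r(a)x(a)\quad\text{subject to}\quad
\sum_{a\in\cA_s}x(a)-\sum_{a\in\cA}p(s|a)x(a)=1\ \ (s\in\cS),\qquad x\ge0.
\end{equation}
We assume that a proper initial policy $\pi_0$ is given and that the objective of \eqref{eq:lp} is bounded above. In a discounted MDP every policy is proper and boundedness is automatic. The feasible bases are the proper policies, and the reduced costs are the advantages $\alpha^\pi(a,r)$. A \emph{pivot at $s$} replaces $\pi(s)$ by an action $a\in\cA_s$ with $\alpha^\pi(a,r)>0$. The new policy is again proper (Fact~\ref{fact:proper}). Dantzig's rule picks an action of largest advantage.

\textbf{Notation.}
Let $\pi^*$ be a fixed optimal policy for $r$. We write $V^*(s)=V^{\pi^*}(s,r)$, and $D^\pi(s)=V^*(s)-V^\pi(s,r)\ge0$ for the suboptimality of $\pi$ at $s$. For $\eta>0$, let $\nu_\eta$ be the truncated exponential distribution with density $\eta e^{-\eta x}/(e^\eta-1)$ on $(-1,0)$. The number of pivots made at $s$ is $N_s$, and $N=\sum_sN_s$.

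\section{FPL Pivoting for Discounted MDPs}

FPL \citep{kv} draws a random reward vector $\xi$ and plays a policy that is optimal for $\xi$ plus the rewards seen so far. If the same reward $r$ arrives continuously, the leader at time $\lambda$ is optimal for $\xi+\lambda r$. We choose $\xi$ so that the first leader is $\pi_0$. Following the leader from $\lambda=0$ to $\lambda=\infty$ is then the parametric, or shadow vertex, rule of \citet{gs}. It is stated as Algorithm~\ref{alg}. The perturbation only decides which improving pivot is taken, so the output is always exactly optimal for $r$.

\begin{algorithm}[htb]
\caption{FPL pivot rule (shadow vertex rule with a truncated exponential objective)}
\label{alg}
\begin{algorithmic}
\STATE Set $\eta=\ln A$ and $\pi\gets\pi_0$
\STATE Set $\xi(a)=0$ for $a\in\pi_0$, and draw $\xi(a)\sim\nu_\eta$ independently for $a\notin\pi_0$
\WHILE{some action has $\alpha^\pi(a,r)>0$}
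\STATE Among these actions, pick an $a$ that minimizes $-\alpha^\pi(a,\xi)/\alpha^\pi(a,r)$
\STATE $\pi(s)\gets a$, where $a\in\cA_s$
\ENDWHILE
\STATE Return $\pi$
\end{algorithmic}
\end{algorithm}

For Dantzig's rule, \citet{scherrer} proves the bound $S^2(A-1)(1+2H\ln H)$. Our main result saves a factor $S$ and makes the dependence on $A$ logarithmic.

\begin{theorem}\label{thm:main}
For every discounted MDP and every initial policy, Algorithm~\ref{alg} returns an optimal policy, and
\[
\E[N]\le \frac{4S\ln A}{1-\gamma}.
\]
If every state has $A$ actions, then $\E[N_s]\le 4\ln A/(1-\gamma)$ for each state $s$.
\end{theorem}

Let $\pi_i$ be the policy after $i$ pivots, and let $\lambda_i$ be the minimum ratio at the $i$-th pivot. Put $\lambda_0=0$ and $\lambda_{N+1}=\infty$. The following standard lemma confirms that the algorithm follows the leader.

\begin{lemma}\label{lem:path}
Almost surely $0<\lambda_1<\dots<\lambda_N$, and $\pi_i$ is optimal for $\xi+\lambda r$ for every finite $\lambda\in[\lambda_i,\lambda_{i+1}]$. In the interior of this interval, every proper $\pi$ with $\pi(s)\ne\pi_i(s)$ satisfies $V^\pi(s,\xi+\lambda r)<V^{\pi_i}(s,\xi+\lambda r)$.
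\end{lemma}

The analysis has two steps. The first finds a quantity at each state that moves in one direction and over a short distance, whatever the rewards are. Define the \emph{level} of $s$ at time $\lambda\ge0$ by
\[
W_s(\lambda)=\max_\pi V^\pi(s,\xi+\lambda r)-\lambda V^*(s)=\max_\pi\big\{V^\pi(s,\xi)-\lambda D^\pi(s)\big\}.
\]

\begin{lemma}\label{lem:level}
In a discounted MDP, $W_s$ is nonincreasing and takes values in $[-H,0]$.
\end{lemma}
\begin{proof}
Every line in the maximum has nonpositive slope and nonpositive intercept. The line of $\pi^*$ is the constant $V^{\pi^*}(s,\xi)\ge-H$.
\end{proof}

The second step shows that the action at $s$ is stable. Here we use the argument of \citet{wd}. If all perturbations except $\xi(a)$ are frozen, then $a$ is chosen exactly when $\xi(a)$ exceeds a threshold. For an exponential variable, a small move of the threshold changes the probability of this event by a small \emph{fraction} of itself. These probabilities sum to at most one over the actions of a state, so there is no union bound to pay for.

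In the online problem, the threshold moves by at most the horizon in each round. That estimate cannot be used here, since time is unbounded and pivots can occur at many widely separated scales of $\lambda$. Our new step is to ask which action is chosen \emph{when $s$ reaches level $v$}. This event also has a threshold, and the threshold increases with $v$ at rate at most one. As a result, the pivots at $s$ can be charged to the drop of its level.

\begin{lemma}\label{lem:stable}
Suppose that $W_s(\lambda)\in[-R,0]$ for all $\lambda\ge0$ and all outcomes of $\xi$, where $R$ is a constant. Then
\[
\E[N_s]\le 2\eta R\left(1+\frac{|\cA_s|-1}{e^\eta-1}\right).
\]
\end{lemma}

We outline the argument here, and give the full proof in Appendix~\ref{app:stable}. Each policy contributes a descending line to $W_s$. The action chosen at level $v$ belongs to the last line that comes down to $v$. Now raise the level from $v$ to $v+h$, and raise $\xi(a)$ by $h$. Every line that uses $a$ at $s$ rises by at least $h$, since it collects $\xi(a)$ in its first step. It therefore reaches the new level no earlier than it reached the old one. The other lines do not move, and reach the new level earlier. Hence the threshold $\theta_a$ satisfies $\theta_a(v+h)\le\theta_a(v)+h$, and
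\[
\Pr[a\text{ is chosen at level }v\text{ but not at }v+h]\le\eta h\left(\Pr[a\text{ is chosen at level }v]+\frac1{e^\eta-1}\right).
\]
The last term is the price of truncating the distribution. We sum over the perturbed actions and over about $R/h$ levels. A factor two accounts for the unperturbed action $\pi_0(s)$. A related accounting, which charges changes of a randomly shifted leader to a monotone distance, appears in dynamic graph clustering \citep{fg}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm terminates by Fact~\ref{fact:proper}, and its stopping condition is optimality. By Lemma~\ref{lem:level} we may take $R=H$ in Lemma~\ref{lem:stable}. Since $e^\eta=A$,
\[
\E[N]\le 2H\ln A\sum_s\left(1+\frac{|\cA_s|-1}{A-1}\right)=4SH\ln A.
\]
If $|\cA_s|=A$, the term of state $s$ is $4H\ln A$.
\end{proof}

Every pivot rule needs $S$ pivots when $\pi_0$ is wrong at all states. So for fixed $\gamma$, Theorem~\ref{thm:main} is optimal up to a factor $O(\log A)$. Among shadow vertex rules with i.i.d.\ perturbations, it is optimal in all three parameters at once.

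\begin{theorem}\label{thm:noise}
There is an absolute constant $c>0$ with the following property. Let $\nu$ be any distribution with a density on $(-\infty,0)$. Let $H\ge160$, and let $A\ge4$ and $S\ge H\log_2A$ be integers. Then there are a discounted MDP with these parameters and an initial policy for which Algorithm~\ref{alg}, run with $\nu$ in place of $\nu_\eta$, has $\E[N]\ge c\,SH\ln A$.
\end{theorem}

The improvement also cannot be obtained by a better analysis of Dantzig's rule. The next theorem confirms the conjecture of \citet{scherrer} for every $\gamma>1/2$.

\begin{theorem}\label{thm:dantzig}
For every $\gamma\in(1/2,1)$ and all integers $S\ge4$ and $A\ge3$, there are a discounted MDP with these parameters and an initial policy for which Dantzig's rule makes at least $S(S-3)(A-2)$ pivots.
\end{theorem}

A pivot of Algorithm~\ref{alg} costs the same as a pivot of Dantzig's rule, up to a constant factor. Let $Z$ be the number of actions plus the number of nonzero transition probabilities. After one initial inversion, the Sherman--Morrison formula updates $G_\pi$ in $O(S^2)$ operations. Both advantage vectors then take $O(S^2+Z)$ operations. Once $\xi$ is drawn, the expected number of arithmetic operations is therefore
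\[
O\big(S^3+(S^2+Z)\,SH\log A\big).
\]
For fixed $\gamma$ and $A\ge2$ this is $O(S^3A\log A)$. With a bounded number of actions per state, it is $O(S^3)$, the cost of evaluating one policy by Gaussian elimination. For fixed $\gamma$, \citet{gst} obtain $\tilde O(S^3A+S^{\omega+1})$, where $\omega$ is the matrix multiplication exponent, so we remove their second term. Some of their algorithms depend only logarithmically on $H$, and these remain faster for long horizons. Fact~\ref{fact:bits} shows that polynomially many bits of $\xi$ suffice, independently of the input numbers.

\section{FPL Pivoting for Stochastic Shortest Paths}

Without the discount assumption, our model is the stochastic shortest path problem. We refer to \citet{guillot} for its linear programming theory. Known strongly polynomial pivot bounds for stochastic transitions assume a bound that is uniform over policies \citep{ye,scherrer,fh}. For instance, suppose that every policy terminates within $T_{\max}$ expected steps from every state. Then the problem reduces to a discounted one with horizon $T_{\max}$ \citep{fh}. A single policy that runs for a very long time, or forever, makes this guarantee vacuous.

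Lemmas~\ref{lem:path} and~\ref{lem:stable} do not use discounting, and the lower bound in Lemma~\ref{lem:level} looks only at $\pi^*$. We can therefore drop the uniform assumption and keep the algorithm as it is. Define
\[
\tau(s)=\sum_{s':\,\pi^*(s')\ne\pi_0(s')}G_{\pi^*}(s,s'),\qquad T_*=\max_s\sum_{s'}G_{\pi^*}(s,s').
\]
Thus $\tau(s)$ is the expected number of steps at which $\pi^*$, started from $s$, disagrees with $\pi_0$. It is at most $T_*$, the largest expected termination time of $\pi^*$.

\begin{lemma}\label{lem:level2}
$W_s$ is nonincreasing and takes values in $[-\tau(s),0]$.
\end{lemma}
\begin{proof}
All slopes and intercepts are nonpositive, as before. Since $\xi$ vanishes on $\pi_0$ and is at least $-1$ elsewhere, $W_s(\lambda)\ge V^{\pi^*}(s,\xi)\ge-\tau(s)$.
\end{proof}

\begin{theorem}\label{thm:ssp}
Suppose that $\pi_0$ is proper and that \eqref{eq:lp} is bounded above. Then Algorithm~\ref{alg} returns an optimal policy, and
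\[
\E[N]\le2\ln A\sum_s\left(1+\frac{|\cA_s|-1}{A-1}\right)\tau(s)\le4S\,T_*\ln A.
\]
\end{theorem}
\begin{proof}
Termination follows from Fact~\ref{fact:proper}. Apply Lemma~\ref{lem:stable} with $R=\tau(s)$, as Lemma~\ref{lem:level2} allows, and sum over $s$.
\end{proof}

The algorithm does not need to know $T_*$. Improper policies may exist, and the policies it visits, including $\pi_0$, may take arbitrarily long to terminate. It is thus strongly polynomial in expectation on every class of instances in which some optimal policy terminates in polynomially many expected steps. The first inequality also gives a guarantee for warm starts: few pivots are needed if optimal trajectories rarely leave $\pi_0$.

Our bounds are not independent of the horizon, and Theorem~\ref{thm:noise} shows that this is unavoidable for this rule. We do not know whether a deterministic rule with equally cheap pivots achieves a near-linear bound. The proof also does not extend to two-player games, where the level of a state need not be monotone.

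\appendix

\section{Basic Facts}

The first fact is standard (see, e.g., \citealp{guillot}). We include its short proof.

\begin{fact}\label{fact:proper}
A pivot from a proper policy leads to a proper policy. Every sequence of pivots has length less than $A^S$.
\end{fact}
\begin{proof}
A proper policy $\pi$ is a feasible basis of \eqref{eq:lp}, with basic solution $G_\pi^\top\mathbf 1$ and reduced costs $\alpha^\pi(\cdot,r)$. Let $a\in\cA_s$ have positive reduced cost. Since the objective is bounded, entering $a$ leads to another feasible basis. A feasible $x$ has $\sum_{b\in\cA_{s'}}x(b)\ge1$ at every state $s'$, so this basis has exactly one action per state. It is therefore the policy $\pi'$ obtained by replacing $\pi(s)$ with $a$. Its basic solution satisfies $x=\mathbf 1+P_{\pi'}^\top x\ge\sum_{t\le T}(P_{\pi'}^\top)^t\mathbf 1$ for every $T$, so $\pi'$ is proper.

By \eqref{eq:pd}, each pivot strictly increases $\sum_sV^\pi(s,r)$. Hence no policy repeats, and there are $\prod_s|\cA_s|\le A^S$ policies.
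\end{proof}

\begin{fact}\label{fact:hazard}
Let $X\sim\nu_\eta$ and $\beta=1/(e^\eta-1)$. For all $\theta\in\R$ and $h>0$,
\[
\Pr[\theta<X\le\theta+h]\le\eta h\,\big(\Pr[X>\theta]+\beta\big).
\]
\end{fact}
\begin{proof}
For $x\in(-1,0)$ we have $\Pr[X>x]=\beta(e^{-\eta x}-1)$, so the density at $x$ equals $\eta(\Pr[X>x]+\beta)$. Elsewhere the density is zero. It is thus at most $\eta(\Pr[X>\theta]+\beta)$ at every $x\ge\theta$.
\end{proof}

\begin{fact}\label{fact:generic}
Suppose that $\xi$ vanishes on $\pi_0$ and that its other coordinates have a joint density. Almost surely, the following holds for every proper $\pi$. The numbers $\alpha^\pi(a,\xi)$ for $a\notin\pi$ are nonzero, and the ratios $-\alpha^\pi(a,\xi)/\alpha^\pi(a,r)$ with nonzero denominator are distinct.
\end{fact}
\begin{proof}
Fix $\pi$ and consider the linear map $(\xi(a))_{a\notin\pi_0}\mapsto(\alpha^\pi(a,\xi))_{a\notin\pi}$ between two spaces of dimension $|\cA|-S$. Suppose that the image of $\xi$ is zero. Then \eqref{eq:pd} gives $V^\pi(\cdot,\xi)=V^{\pi_0}(\cdot,\xi)=0$, and so $\xi(a)=\alpha^\pi(a,\xi)=0$ for all $a$. The map is therefore a bijection. Each excluded event confines $\xi$ to a hyperplane, and there are finitely many such events.
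\end{proof}

\begin{fact}\label{fact:bits}
Let $m=|\cA|$. For some $b=O(S\log A+\log m)$, rounding each coordinate of $\xi$ to within $2^{-b}$ increases $\E[N]$ by at most one.
\end{fact}
\begin{proof}
The run is determined by the signs of the differences between the ratios in Fact~\ref{fact:generic}. These are at most $m^2A^S$ nonzero linear forms in the random coordinates of $\xi$. Rounding affects the sign of a form $\langle u,\xi\rangle$ only if $|\langle u,\xi\rangle|\le m2^{-b}\|u\|_\infty$. The density of $\nu_\eta$ is at most $1+\eta$. Conditioning on all coordinates except one with the largest coefficient shows that this event has probability at most $2m2^{-b}(1+\eta)$. Choose $b$ so that the union of these events has probability at most $A^{-S}$. On that union the run still has fewer than $A^S$ pivots, by Fact~\ref{fact:proper}.
\end{proof}

\section{Proof of Lemma~\ref{lem:path}}

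\begin{proof}
We work on the event of Fact~\ref{fact:generic}. Since $\alpha^{\pi_0}(a,\xi)=\xi(a)\le0$, the policy $\pi_0$ is optimal at $\lambda_0=0$.

Suppose that $\pi_i$ is optimal at $\lambda_i$. Its advantages $\alpha^{\pi_i}(a,\xi)+\lambda\alpha^{\pi_i}(a,r)$ are affine in $\lambda$ and nonpositive at $\lambda_i$. They stay nonpositive until one with positive slope reaches zero. This happens at the minimum ratio $\lambda_{i+1}\ge\lambda_i$, or never if $i=N$. At $\lambda_{i+1}$ the entering action has advantage zero. By \eqref{eq:pd}, $\pi_{i+1}$ and $\pi_i$ then have the same values, and hence the same advantages. So $\pi_{i+1}$ is optimal at $\lambda_{i+1}$, which completes the induction.

Next we show that the times are distinct. We have $\lambda_1>0$ because $\xi(a)<0$ outside $\pi_0$. For $1\le i<N$, let $b\in\cA_s$ be the action removed by the $i$-th pivot. Since $V^{\pi_{i-1}}(s,r)<V^{\pi_i}(s,r)$, equation \eqref{eq:pd} gives $\alpha^{\pi_i}(b,r)<0$. Also $\alpha^{\pi_i}(b,\xi+\lambda_ir)=0$, so the ratio of $b$ under $\pi_i$ is $\lambda_i$. The next entering action is not $b$, so its ratio $\lambda_{i+1}$ is different.

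Finally, let $a\notin\pi_i$. Its advantage under $\pi_i$ is affine in $\lambda$, nonpositive on $[\lambda_i,\lambda_{i+1}]$, and not identically zero. It is therefore negative in the interior of that interval. If $\pi(s)=a$, then \eqref{eq:pd} and $G_\pi(s,s)\ge1$ give the strict inequality in the lemma.
\end{proof}

This proof applies to every perturbation distribution with a density on $(-\infty,0)$.

\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

\begin{proof}
Fix $s$. We ignore actions of $s$ that belong to no proper policy, since they never enter. Call the remaining actions other than $\pi_0(s)$ \emph{perturbed}. Let $N_s'$ count the pivots at which a perturbed action of $s$ enters. The state starts with $\pi_0(s)$, so each return to $\pi_0(s)$ is preceded, among the pivots at $s$, by the entry of a perturbed action. Hence $N_s\le2N'_s$.

Fix $\Lambda,\kappa>0$, and let $N'_s(\Lambda)$ count only the entries with $\lambda_i\le\Lambda$. The parameter $\kappa$ serves to make all lines strictly decreasing.

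\medskip\noindent\emph{Step 1: the leader at a level.}
For a proper policy $\pi$, write
\[
V^\pi(s,\xi)=x_\pi\,\xi(\pi(s))+g_\pi,\qquad x_\pi=G_\pi(s,s)\ge1,\qquad d_\pi=D^\pi(s)+\kappa>0.
\]
Here $x_\pi$ and $d_\pi$ are deterministic, and $g_\pi$ depends only on the perturbations outside $\cA_s$. Define lines and their upper envelope by
\[
\ell_\pi(\lambda)=x_\pi\,\xi(\pi(s))+g_\pi-\lambda d_\pi,\qquad U(\lambda)=\max_\pi\ell_\pi(\lambda).
\]
The function $U$ is a strictly decreasing bijection of $\R$, and $U(\lambda)=W_s(\lambda)-\kappa\lambda$ for $\lambda\ge0$. For $v\in\R$, the last time at which a line using $a$ at $s$ has height $v$ is
\[
T_a(v)=\max_{\pi:\,\pi(s)=a}\frac{x_\pi\,\xi(a)+g_\pi-v}{d_\pi}.
\]
Say that $a$ \emph{leads at level $v$} if $T_a(v)>T_b(v)$ for all other actions $b$ of $s$. At most one action leads at any level.

\medskip\noindent\emph{Step 2: thresholds.}
Let $a$ be perturbed, and put $M_a(v)=\max_{b\ne a}T_b(v)$. This function is decreasing in $v$ and does not depend on $\xi(a)$. Rearranging the inequality $T_a(v)>M_a(v)$ shows that $a$ leads at level $v$ if and only if
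\[
\xi(a)>\theta_a(v):=\min_{\pi:\,\pi(s)=a}\frac{v-g_\pi+d_\pi M_a(v)}{x_\pi}.
\]
The threshold $\theta_a(v)$ does not depend on $\xi(a)$ either. When $v$ increases by $h>0$, each term in the minimum increases by at most $h/x_\pi\le h$. Therefore
\[
\theta_a(v+h)\le\theta_a(v)+h.
\]
Let $\mathcal E_a(v,h)$ be the event that $a$ leads at level $v$ and does not lead at level $v+h$. On this event, $\theta_a(v)<\xi(a)\le\theta_a(v)+h$. We condition on all coordinates except $\xi(a)$, apply Fact~\ref{fact:hazard}, and take expectations. This gives
\[
\Pr[\mathcal E_a(v,h)]\le\eta h\,\big(\Pr[a\text{ leads at level }v]+\beta\big).
\]
The leading events are disjoint for different $a$, so for every fixed $v$,
\begin{equation}\label{eq:band}
\sum_{a\text{ perturbed}}\Pr[\mathcal E_a(v,h)]\le\rho h,\qquad\text{where }\rho=\eta\big(1+(|\cA_s|-1)\beta\big).
\end{equation}

\medskip\noindent\emph{Step 3: pivots are changes of leader.}
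We work on the event of Lemma~\ref{lem:path}. Put $v_i=U(\lambda_i)$ for $0\le i\le N$ and $v_{N+1}=-\infty$, so that $v_0>v_1>\dots>v_{N+1}$. The lines $\ell_\pi(\lambda)$ differ from the values $V^\pi(s,\xi+\lambda r)$ by a term that is the same for all $\pi$.

Let $\lambda\in(\lambda_i,\lambda_{i+1})$. By Lemma~\ref{lem:path}, the line of $\pi_i$ has height $U(\lambda)$ at time $\lambda$. Every line with a different action at $s$ is strictly lower at that time, so it reached this height strictly earlier. Thus $\pi_i(s)$ leads at every level in $(v_{i+1},v_i)$.

Suppose that the $i$-th pivot replaces $b$ by a perturbed action $a$ at $s$, and that $\lambda_i\le\Lambda$. Then $v_i\in[-R-\kappa\Lambda,0]$. Action $a$ leads on $(v_{i+1},v_i)$. It does not lead on $(v_i,v_{i-1})$, where $b$ leads, nor at $v_i$, where $T_a(v_i)=T_b(v_i)=\lambda_i$.

Take $h$ smaller than all the gaps $v_{j-1}-v_j$, and let $v$ be the point of $h\mathbb Z$ in $[v_i-h,v_i)$. Then $\mathcal E_a(v,h)$ occurs, and different pivots give different points $v$. Hence, almost surely, for all sufficiently small $h$,
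\[
N'_s(\Lambda)\le\sum_{v\in h\mathbb Z\,\cap\,[-R-\kappa\Lambda-h,\;0)}\ \ \sum_{a\text{ perturbed}}\mathbf 1[\mathcal E_a(v,h)].
\]

\medskip\noindent\emph{Step 4: summation.}
The outer sum runs over a deterministic set of at most $(R+\kappa\Lambda)/h+1$ levels. Fatou's lemma along $h=1/k$, together with \eqref{eq:band}, gives
\[
\E[N'_s(\Lambda)]\le\rho\,(R+\kappa\Lambda).
\]
The left side does not depend on $\kappa$, so it is at most $\rho R$. Letting $\Lambda\to\infty$ gives $\E[N_s']\le\rho R$ by monotone convergence. Thus $\E[N_s]\le2\rho R$.
\end{proof}

\section{Proof of Theorem~\ref{thm:noise}}

The instance has two hub states whose values overtake each other $\Omega(H\log A)$ times. Many leaf states keep switching to the better hub.

\begin{proof}
\emph{Step 1: a narrow part of the distribution.}
For $X\sim\nu$ and $i\ge0$, choose $q_i<0$ with $\Pr[X>q_i]=2^{-i-1}$. Scaling $\xi$ by a positive constant does not change the run, so assume $q_0=-1$. Let $K=\lfloor\log_2A\rfloor-1\ge1$.

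The quantity $q_i-i/K$ equals $-1$ at $i=0$ and is below $-1$ for $i\ge K$. It therefore has a maximizer $i\le K-1$. Put $q=q_i$ and $k=2^i$. Then $q\ge-1$, $k\le A/4$, and $q_{i+t}\le q+t/K$ for all integers $t\ge0$.

A \emph{bundle} is a set of $k$ identical actions at one state, none of them in $\pi_0$. Its \emph{noise} $Y$ is the largest of their perturbations. We have $\Pr[Y>q]\ge1-e^{-1/2}>3/8$, and a union bound gives $\Pr[Y>q+t/K]\le2^{-t-1}$. In particular,
\[
\Pr[q<Y\le q+2/K]\ge1/4.
\]

\medskip\noindent\emph{Step 2: the MDP.}
Let $J=\lfloor HK/40\rfloor\ge4$ and $B=10HK$. The states are $o$, $z$, two hubs $u_0,u_1$, and $S-4$ leaves. All transition probabilities in this description are to be multiplied by $\gamma$.

The policy $\pi_0$ stays at $o$ with reward $0$, stays at $z$ with reward $-1$, and moves from every other state to $o$ with reward $-1$. The other actions are as follows.
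\begin{itemize}
\item State $z$ has a second self-loop, with reward $0$.
\item For $1\le j\le J$, the hub $u_{j\bmod2}$ has a bundle, numbered $j$, with reward $-B^{-j}$. It moves to $z$ with probability $j/J$ and to $o$ otherwise. Its noise is $Y_j$.
\item Each leaf has one bundle leading to $u_0$ and one leading to $u_1$, both with reward $0$.
\end{itemize}
Since $J\le S$, there are $S+1+Jk+2k(S-4)\le S(1+3k)\le SA$ actions. We add self-loops of reward $-1$ at $o$ until there are exactly $SA$.

Let $-y$ be the perturbation of the second self-loop at $z$. Put
\[
w=y/K,\qquad \sigma=\gamma yH/J\ge20w,\qquad t_j=wB^j\quad(1\le j\le J).
\]
Note that $t_j\ge10yH$. Under the reward $\xi+t_jr$, the optimal value is $0$ at $o$ and $-yH$ at $z$. The best action in bundle $l$ is therefore worth
\[
Q_l=Y_l-wB^{j-l}-\sigma l.
\]

\medskip\noindent\emph{Step 3: forced pivots.}
Fix a leaf and an index $1\le j_0\le J-1$. Consider the following three independent events.
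\begin{itemize}
\item $y\ge1$. This has probability $1/2$.
\item The two bundles of the leaf and the bundles $j_0$ and $j_0+1$ all have noise in $(q,q+2/K]$. This has probability at least $4^{-4}$.
\item $Y_{j_0+1+t}\le q+2t/K$ for all $1\le t\le J-j_0-1$. This has probability at least $1-\sum_{t\ge1}2^{-2t-1}=5/6$.
\end{itemize}
They hold together with probability more than $1/700$. Assume that they do, so that in particular $1/K\le w$. Let $j\in\{j_0,j_0+1\}$ and consider the reward $\xi+t_jr$. Then
\[
Q_j\ge q-w-\sigma j\ge-3yH.
\]
Every later bundle satisfies
\[
Q_{j+t}\le q+2tw-\sigma j-20tw\le Q_j-17w.
\]
Every earlier bundle, and the initial action at either hub, is worth at most $-10yH\le Q_j-7w$. So the hub $u_{j\bmod2}$ has optimal value $Q_j$, and the other hub has optimal value at most $Q_j-7w$.

At the leaf, the bundle leading to $u_{j\bmod2}$ is worth more than $q+\gamma Q_j\ge-4yH$. The other bundle is worth at most $q+2w+\gamma(Q_j-7w)<q+\gamma Q_j$. The initial action is worth at most $-10yH$. Hence every optimal policy for $\xi+t_jr$ sends the leaf to $u_{j\bmod2}$.

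This holds for both $j=j_0$ and $j=j_0+1$. By Lemma~\ref{lem:path}, there is a pivot at the leaf with $\lambda_i\in(t_{j_0},t_{j_0+1}]$. These intervals are disjoint for different $j_0$. Summing over the leaves and over $j_0$ gives
\[
\E[N]\ge\frac{(S-4)(J-1)}{700}=\Omega(SH\ln A).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:dantzig}}

We use hubs and leaves again. Each hub is made to try its actions one after another, in the spirit of the linear lower bound for Howard's algorithm in \citet{hansen}. The two hubs take turns, and all leaves switch between turns.

\begin{proof}
Let $J=S(A-2)+4$. Since $\gamma>1/2$, we can choose numbers
\[
\gamma>c_0>c_1>\dots>c_J>1-\gamma,
\]
and we put $c_{J+1}=0$. Choose $B>1$ so large that
\begin{equation}\label{eq:B}
\gamma(1-1/B)>c_0\qquad\text{and}\qquad c_l(1-B^{-2})>\max\{c_{l+1},1/B\}\quad(0\le l\le J).
\end{equation}

The states are $o$, two hubs $u_0,u_1$, and $S-3$ leaves. The probabilities below include the discount. State $o$ has one action, which has reward $0$ and stays at $o$ with probability $\gamma$. Each leaf has two actions of reward $0$, one for each hub, which move to that hub with probability $\gamma$. For $0\le j\le J$, the hub $u_{j\bmod2}$ has an action, numbered $j$, with reward $-c_jB^{-j}$. It stays at the hub with probability $1-c_j$ and moves to $o$ with probability $\gamma-1+c_j$. The number of actions is $1+2(S-3)+J+1=SA$.

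A hub that uses action $j$ has value $-B^{-j}$. Another action $l$ of that hub then has advantage $c_l(B^{-j}-B^{-l})$.

For $0\le j\le J-1$, say that \emph{stage $j$ begins} when the hubs use actions $j$ and $j+1$ and every leaf points to $u_{j\bmod2}$. The initial policy is the beginning of stage $0$.

During stage $j$, a leaf that has not yet switched has advantage $\gamma(1-1/B)B^{-j}$. Every hub action has advantage less than $c_0B^{-j}$. A switch at a leaf changes the value of no other state. By \eqref{eq:B}, Dantzig's rule therefore begins the stage by switching all $S-3$ leaves. After that, no leaf has an improving action.

If $j+2\le J$, action $j+2$ now has advantage $c_{j+2}(1-B^{-2})B^{-j}$. Any later action of the same hub has advantage less than $c_{j+3}B^{-j}$. The actions of the other hub have advantage less than $B^{-j-1}$. By \eqref{eq:B}, the rule picks action $j+2$, and stage $j+1$ begins.

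The run thus passes through all $J$ stages, and it makes at least $J(S-3)\ge S(S-3)(A-2)$ pivots.
\end{proof}

\end{document}
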